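# A Short Proof of the Error Expansions for the Beta Kernel Estimator of a Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansouri, Rastin and Mombeni expanded the mean squared error and the mean integrated squared error of a beta kernel estimator of a distribution function on (0,1). We give a short proof of these expansions under their assumptions: an independent sample, two continuous and bounded derivatives, and a bandwidth $b\to0$. One exact identity yields both the bias and the variance, with no order statistics and no kernel moments beyond the second. The variance reduction appears as a beta integral, so its constant, previously left as an unevaluated limit, is found in closed form. Our remainder for the squared bias is $o(b^2)$. We show that the published pointwise remainder $O(b^3)$ is false under these assumptions, and we prove it when there are four continuous and bounded derivatives.

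**Keywords:** Distribution function estimation, Beta kernel, Mean integrated squared error, Stein identity, Boundary bias.

## Introduction

Kernel smoothing of the empirical distribution function is a classical way to estimate a cumulative distribution function (CDF); see Nadaraya (1). When the support has endpoints, the bias near them can be reduced by boundary kernels (2), or by asymmetric kernels such as the beta kernel that Chen (3) used for densities. Mombeni et al. (4) and Lafaye de Micheaux and Ouimet (5) studied asymmetric kernel CDF estimators on the half-line. Mansouri et al. (6) proposed the beta kernel estimator (BTKE) on the unit interval. For related work with binomial and Poisson weights, see (7-8).

The main result of (6) is the expansion of the mean squared error (MSE) and the mean integrated squared error (MISE) of the BTKE, with the resulting optimal bandwidth. The only proof known to us is the one given there, which follows (5). It applies Taylor's formula at a beta variable for the bias, and again at the minimum of two beta variables $T_1,T_2$ for the variance. The answer contains $\lim_{b\to0}b^{-1/2}E|T_1-T_2|$. The existence of this limit and a rate of convergence to it are used without proof.

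In this paper, we replace both Taylor expansions by one exact identity. It comes from the first-order differential equation of the beta density, which is familiar from Stein's method (9-10). Two other ingredients have known counterparts. The limit of the bias is a Voronovskaya formula of the kind known for beta operators (11), and the beta integral in the variance is equivalent to the classical formula for the Gini index of a beta law (12). We derive what we need of these facts. Apart from elementary analysis and probability, we quote only Stirling's formula.

Two points about the statements in (6) should be made first. The remainders $O_x(b^3)$ printed there for the bias and the MSE are false under the stated assumptions. We prove the results with $o_x(b)$ and $o_x(b^2)$, respectively, and give counterexamples in the last section. Also, in the version available to us, the display for the MISE stops after its second term. We prove the complete expansion, in the form used for other kernels in (5), with $O(n^{-1}b)$ in place of the weaker remainder $o(n^{-1}b^{1/2})$ given there.

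Below, the constant in $O(\cdot)$ depends only on the target CDF, so such bounds hold uniformly in $x\in(0,1)$ for small $b$. A subscript $x$ allows dependence on $x$. Integrals without limits are over $(0,1)$.

## Materials and Methods

### BTKE and an identity for its moments

Let $X_1,\dots,X_n$ be independent observations in $(0,1)$ with CDF $F$ and density $f$. We work under the two assumptions of (6).

**Assumption 1.** Both $f$ and $f'$ are continuous and bounded on $(0,1)$. We write $M=\sup|f'|$.

**Assumption 2.** The bandwidth $b=b_n$ is positive and tends to zero as $n\to\infty$.

For $x\in(0,1)$, put
$$\alpha=\frac xb+b^2,\qquad \beta=\frac{1-x}b+b^2,\qquad s=\alpha+\beta .$$
Let $T\sim\mathrm{Beta}(\alpha,\beta)$ have density $k$ and survival function $\bar K$. The BTKE is
$$\hat F_{n,b}(x)=\frac1n\sum_{i=1}^n\bar K(X_i),$$
an average of independent copies of $Y=\bar K(X_1)$. The mean $\mu=\alpha/s=(x+b^3)/(1+2b^3)$ and the variance $\sigma^2=\mu(1-\mu)/(s+1)$ of $T$ satisfy
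$$|\mu-x|\le b^3,\qquad \sigma^2\le s^{-1}\le b,\qquad s^{-1}=b+O(b^4).\tag{1}$$

We use two auxiliary functions,
$$h(t)=\frac{t(1-t)k(t)}s=\frac{t^\alpha(1-t)^\beta}{sB(\alpha,\beta)},\qquad q(t)=\int f\big(\mu+u(t-\mu)\big)\,du .$$
The first vanishes at 0 and 1, and differentiation gives $h'(t)=(\mu-t)k(t)$. The second is the slope of a chord of $F$, that is, $F(t)=F(\mu)+(t-\mu)q(t)$. It satisfies
$$q(\mu)=f(\mu),\qquad q'(t)=\int u\,f'\big(\mu+u(t-\mu)\big)\,du,\qquad |q'|\le M .\tag{2}$$

**Lemma 1 (Exact moments).** Under Assumption 1, for $j=1,2$,
$$E(Y^j)=F(\mu)+j\int h\,\big(q\bar K^{j-1}\big)' .$$

**Proof.** Since $Fk=F(\mu)k-qh'$, integration by parts gives
$$\int\bar K^jf=j\int\bar K^{j-1}Fk=F(\mu)-j\int q\bar K^{j-1}h'=F(\mu)+j\int h\,\big(q\bar K^{j-1}\big)' .$$
Here $F$, $\bar K$, $h$ and $q$ are absolutely continuous on $[0,1]$, and the boundary terms vanish because $F(0)=\bar K(1)=h(0)=h(1)=0$. ∎

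### Asymptotic properties of BTKE

The case $j=1$ gives the bias, and the case $j=2$ gives the variance. Set
$$V(x)=f(x)\sqrt{x(1-x)/\pi},\qquad W(x)=\big(x(1-x)f'(x)\big)^2 .$$

**Lemma 2 (Bias).** Under Assumptions 1 and 2,
$$\mathrm{Bias}\big(\hat F_{n,b}(x)\big)=\frac b2\,x(1-x)f'(x)+b\,\varepsilon_b(x),$$
where $\varepsilon_b(x)=O(1)$, and $\varepsilon_b(x)\to0$ for each $x\in(0,1)$.

**Proof.** By Lemma 1 with $j=1$ and Eq. (1),
$$E(Y)-F(x)=b\,E\big[T(1-T)q'(T)\big]+O(b^3).\tag{3}$$
The variable in brackets is bounded in absolute value by $M$. For fixed $x$, Eq. (1) shows that $\mu\to x$ and that $T\to x$ in probability. By Eq. (2) and the continuity of $f'$, the variable tends to $\frac12x(1-x)f'(x)$ in probability. Bounded convergence gives the claim. ∎

**Remark 1 (Boundary bias).** The expectation in Eq. (3) is at most $M\min(\mu,1-\mu)$ in absolute value. The bias is therefore $O(b^2)$ whenever $x$ is within distance $b$ of an endpoint.

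**Lemma 3 (Variance).** Under Assumptions 1 and 2, uniformly in $x\in(0,1)$,
$$\mathrm{Var}\big(\hat F_{n,b}(x)\big)=n^{-1}F(x)\big(1-F(x)\big)-n^{-1}b^{1/2}V(x)+O(n^{-1}b).$$

**Proof.** Put $G=2\int hk$. Lemma 1 with $j=2$ reads
$$E(Y^2)=F(\mu)-f(\mu)G+2\int hq'\bar K-2\int hk\,\big(q-q(\mu)\big).$$
Each of the last two integrals is at most $Mb$ in absolute value. For the first, use $\int h\le s^{-1}\le b$. For the second, use $h(t)=\int_0^t(\mu-u)k(u)\,du\le E|T-\mu|\le\sigma$ and $E|q(T)-q(\mu)|\le M\sigma$.

The quantity $G$ is a beta integral. With $r(z)=2\sqrt\pi\,4^{-z}\,\Gamma(2z)/\Gamma(z)^2$,
$$G=\frac{2B(2\alpha,2\beta)}{sB(\alpha,\beta)^2}=\frac{r(\alpha)r(\beta)}{\sqrt\pi\,s\,r(s)} .$$
Stirling's formula, $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z}(1+O(1/z))$ as $z\to\infty$, gives $r(z)=\sqrt z\,(1+O(1/z))$. As $r$ is continuous and $r(0+)=0$, it follows that $r(z)=\sqrt z+O(1)$ on all of $(0,\infty)$. Thus $r(\alpha)r(\beta)=\sqrt{\alpha\beta}+O(\sqrt s)$, and
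$$G=\sqrt{\frac{\mu(1-\mu)}{\pi s}}+O(s^{-1})=\sqrt{\frac{b\,x(1-x)}\pi}+O(b),\tag{4}$$
where the last step uses Eq. (1) and $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$.

Since $F$ and $f$ are Lipschitz, we obtain $E(Y^2)=F(x)-b^{1/2}V(x)+O(b)$. By Eq. (3), $(EY)^2=F(x)^2+O(b)$. Subtract and divide by $n$. ∎

**Remark 2 (The constant).** Let $T_1,T_2$ be independent copies of $T$. For the uniform CDF we have $q=1$, and subtracting the two cases of Lemma 1 gives
$$G=\int(1-\bar K)\bar K=\int P(T_1\le t<T_2)\,dt=\tfrac12E|T_1-T_2| .$$
By Eq. (4), the limit used in (6) exists, and
$$\lim_{b\to0}b^{-1/2}E|T_1-T_2|=2\sqrt{x(1-x)/\pi}.$$
Hence $V(x)$ is exactly the coefficient $\frac12f(x)\lim_{b\to0}b^{-1/2}E|T_1-T_2|$ of that paper, and it needs no numerical approximation.

We can now state the main result, first at a point and then in integrated form.

**Corollary 1 (MSE).** Under Assumptions 1 and 2, for each $x\in(0,1)$,
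$$\mathrm{MSE}\big(\hat F_{n,b}(x)\big)=\frac{F(x)(1-F(x))}n-\frac{b^{1/2}}nV(x)+\frac{b^2}4W(x)+O(n^{-1}b)+o_x(b^2).$$
If $f(x)f'(x)\ne0$, the bandwidth $b_{opt}=\big(V(x)/W(x)\big)^{2/3}n^{-2/3}$ is asymptotically optimal, and
$$\mathrm{MSE}\big(\hat F_{n,b_{opt}}(x)\big)=\frac{F(x)(1-F(x))}n-\frac34\left[\frac{V(x)^4}{W(x)}\right]^{1/3}n^{-4/3}+o_x(n^{-4/3}).$$

**Proof.** Add the squared bias of Lemma 2 to the variance of Lemma 3. For the second assertion, write any bandwidth satisfying Assumption 2 as $b=\lambda_nn^{-2/3}$. Then
$$n^{4/3}\Big[\mathrm{MSE}-n^{-1}F(x)\big(1-F(x)\big)\Big]=-\big(V(x)+o_x(1)\big)\lambda_n^{1/2}+\tfrac14\big(W(x)+o_x(1)\big)\lambda_n^2 .$$
For $v,w>0$, the function $-v\lambda^{1/2}+w\lambda^2/4$ has minimum $-\frac34(v^4/w)^{1/3}$, attained at $\lambda=(v/w)^{2/3}$. ∎

**Proposition 1 (MISE).** Under Assumptions 1 and 2,
$$\mathrm{MISE}\big(\hat F_{n,b}\big)=\frac1n\int F(1-F)-\frac{b^{1/2}}n\int V+\frac{b^2}4\int W+O(n^{-1}b)+o(b^2).$$
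If $F$ is not uniform, the bandwidth $b_{opt}=\big(\int V\big/\int W\big)^{2/3}n^{-2/3}$ is asymptotically optimal, and
$$\mathrm{MISE}\big(\hat F_{n,b_{opt}}\big)=\frac1n\int F(1-F)-\frac34\left[\frac{(\int V)^4}{\int W}\right]^{1/3}n^{-4/3}+o(n^{-4/3}).$$

**Proof.** Lemma 3 is uniform in $x$ and can be integrated. By Lemma 2 and bounded convergence, $b^{-2}\int\mathrm{Bias}^2\to\frac14\int W$. We always have $\int V>0$, and $\int W>0$ unless $F$ is uniform, so the minimization in Corollary 1 applies. ∎

The two integrability conditions imposed in Proposition 1 of (6) hold automatically, because $V$ and $W$ are bounded.

## Results and Discussion

### Comparison with the earlier proof

Both proofs begin with the first equality in the proof of Lemma 1. From there, a complete version of the argument in (6) needs four more steps. Three of them disappear here, and the fourth becomes a direct calculation.

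1. The Taylor remainder $o((T-x)^2)$ must be passed through an expectation. This needs a tail bound or a higher moment of $T$. In Eq. (3) the factor $b$ is already outside the expectation, and what remains is bounded.
2. The variable $\min(T_1,T_2)$ must be introduced, its law identified and its first two moments estimated. Here the variance reduction is the term $-qk$ in the product rule $(q\bar K)'=q'\bar K-qk$. The pair $T_1,T_2$ appears only in Remark 2, to match the notation of (6).
3. Remainders that depend on $x$ must be controlled up to the endpoints before they can be integrated. Our bounds are uniform from the start.
4. The quantity $E|T_1-T_2|$ must be expanded with error $O_x(b)$. This step is absent from (6), but no proof can avoid it, since for uniform $F$ it is equivalent to the variance formula. Lemma 1 presents this quantity directly as a beta integral.

### The order of the remainders

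The proof above does not depend on this subsection, which explains why our remainders differ from those in (6). In both examples we take $x=1/2$, where
$$\mu=\frac12,\qquad \sigma^2=\frac b{4(1+b+2b^3)}=\frac b4-\frac{b^2}4+O(b^3).$$
We also use $E(Y)=E\,F(T)$, from the proof of Lemma 1.

*The bias remainder is not $O_x(b^3)$, even for a polynomial.* For $F(t)=t^2$ the bias equals $\sigma^2$, and its leading term is $b/4$. The remainder is $-b^2/4+O(b^3)$.

*Under Assumption 1, the term $o_x(b^2)$ in the MSE cannot be replaced by $O_x(b^{2+\delta})$ for any $\delta>0$.* Choose $0<\gamma<\min(1,2\delta)$, and let $f(t)=1+u+u|u|^\gamma$ with $u=t-\frac12$. This is a positive density satisfying Assumption 1, with $f'(1/2)=1$. By Jensen's inequality, for some $c>0$ and all small $b$,
$$\mathrm{Bias}=\frac{\sigma^2}2+\frac{E|T-\frac12|^{2+\gamma}}{2+\gamma}\ge\frac{\sigma^2}2+\frac{\sigma^{2+\gamma}}{2+\gamma}\ge\frac b8+c\,b^{1+\gamma/2}.$$
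The squared bias thus exceeds $b^2W(1/2)/4=b^2/64$ by at least $cb^{2+\gamma/2}/4$. For $b=n^{-1/2}$, the term $O(n^{-1}b)$ is $O(b^3)$. Neither it nor $O_x(b^{2+\delta})$ can absorb this excess.

*If $F$ has four continuous and bounded derivatives, the terms $o_x(b^2)$ in Corollary 1 and $o(b^2)$ in Proposition 1 are $O(b^3)$.* In this case $\varphi(t)=t(1-t)q'(t)$ has a second derivative bounded uniformly in $t$ and $\mu$. Since $E(T)=\mu$,
$$E\,\varphi(T)=\varphi(\mu)+O(\sigma^2)=\tfrac12x(1-x)f'(x)+O(b).$$
Eq. (3) then gives $\varepsilon_b(x)=O(b)$, so the squared bias is $b^2W(x)/4+O(b^3)$ uniformly in $x$.

These corrections leave the leading terms and the optimal bandwidth of (6) unchanged.
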